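\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\pvec}{\mathbf{p}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\crefname{problem}{Problem}{Problems}

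\title{\textbf{Optimal Regret in Stackelberg Security Games\\
with an Unknown Set of Attacker Types}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender protects $n$ targets for $T$ rounds against attackers of $k$
different types, none of which it knows at the start. Ahmad, Ishita, Singh and
Nath recently obtained regret $\tilde O(nk\sqrt T)$ when each attacker's type is
revealed after its attack. We show that the minimax regret is
$\Theta(\sqrt{kT})$. Our algorithm has regret at most $8\sqrt{kT}$ in every game,
needs neither $k$ nor $T$, solves one offline commitment problem per round, and
tolerates an adaptive adversary. Conversely, for all $2\le k\le T$, regret
$\sqrt{kT}/8$ is unavoidable in a fixed game with three targets. We then show that
seeing the type of each attacker is hardly needed. If the defender sees only the
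attacked target, and every $B$ rounds receives a list of the types that have
appeared, regret $\tilde O(\sqrt{\min\{n,k\}\,kT})+2kB$ is achievable against an
oblivious adversary. This improves on $\tilde O(nk^{4/3}T^{2/3})+2kB$, and for
every fixed $n\ge3$ it is optimal in $k$, $T$ and $B$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

Stackelberg security games (SSGs) model the use of scarce patrols or checkpoints
against an opponent who can study them. The defender announces a randomized
deployment, and the attacker strikes the target that is best for it under that
deployment. Balcan, Blum, Haghtalab and Procaccia~\cite{balcan} introduced the
repeated version, in which an adversary picks the attacker of each round from a
known list of \emph{types} and the defender competes with the best fixed
deployment in hindsight.

Ahmad, Ishita, Singh and Nath~\cite{ahmad} removed the list. Their defender
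learns that a type exists only after that type has attacked. If each attack is
attributed to its type at once, their main theorem gives regret
$O(nk\sqrt{T\log(nk)})$, where $k$ is the number of types that appear, against a
lower bound of $\Omega(\sqrt T)$. If only the attacked target is seen, they show
that regret is linear. If the defender is also told every $B$ rounds which types
have appeared, they obtain $\tilde O(nk^{4/3}T^{2/3})+2kB$.

Both of their algorithms start afresh whenever a new type is found. The restarts
cost a factor $\sqrt k$ in the first bound and $k^{1/3}$ in the second. Ahmad et
al.\ leave open whether these factors are needed, whether periodic reports allow
a $\sqrt T$ rate, and whether the adversary may be adaptive. These are parts of
one question:
\begin{center}
\emph{How much regret must a defender pay when it discovers the attacker types
during play?}
\end{center}

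\subsection{Our contributions}

We determine the answer up to a constant factor under full information. Under
periodic reports we determine it up to logarithmic factors for every fixed
$n\ge3$. Below, $\Kmax\ge k$ bounds the size of the type set. Our algorithms are
not given it.

\begin{itemize}[leftmargin=1.1em]
\item \emph{Observing the type: regret $8\sqrt{kT}$} (\Cref{sec:full}).
\Cref{thm:main} improves the main theorem of~\cite{ahmad} by a factor of order
$n\sqrt{k\log(nk)}$ and extends it to adaptive adversaries. The bound is in fact
$8\sum_\alpha\sqrt{S_\alpha}$, where $S_\alpha$ counts the separate streaks in
which type $\alpha$ attacks.

\item \emph{A matching lower bound with three targets} (\Cref{sec:lower}).
\Cref{thm:lower} forces regret $\sqrt{\Kmax T}/8$ in a game where known types
cost only $O(\sqrt{T\log\Kmax})$. Sublinear regret can thus be guaranteed exactly
when $\Kmax=o(T)$. Our algorithm remains optimal, up to a constant, under any
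limits on how often the types other than the most frequent one may attack
(\Cref{cor:budget}).

\item \emph{Periodic lists of types: nearly the same rate} (\Cref{sec:block}).
\Cref{thm:block} gives regret $\tilde O(\sqrt{\min\{n,k\}\,kT})+2kB$. For fixed
$n$, a report every $\sqrt{T/k}$ rounds is therefore as good, up to logarithms,
as attributing every attack. The main tool is a linear-bandit algorithm for an
action set that keeps acquiring coordinates (\Cref{prop:nested}). Its bound
exceeds the standard one for an action set known in advance by only the
logarithm of the dimension.
\end{itemize}
\Cref{tab:landscape} compares these bounds with earlier ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Set of types & Regret & Result\\
\midrule
\multicolumn{3}{@{}l}{\emph{Full information}}\\
known & $O(\sqrt{|K|T})$ & \cite[App.~F.2]{ds}\\
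unknown & $O(nk\sqrt{T\log(nk)})$ and $\Omega(\sqrt T)$ & \cite{ahmad}\\
unknown & at most $8\sqrt{kT}$ & \textbf{\Cref{thm:main}}\\
unknown, $n=3$ & at least $\sqrt{\Kmax T}/8$ & \textbf{\Cref{thm:lower}}\\
\midrule
\multicolumn{3}{@{}l}{\emph{Attacked target only, with a report every $B$ rounds}}\\
unknown & $\tilde O(nk^{4/3}T^{2/3})+2kB$ and $\Omega(\Kmax B)$ & \cite{ahmad}\\
unknown & $\tilde O(\sqrt{\min\{n,k\}\,kT})+2kB$ & \textbf{\Cref{thm:block}}\\
unknown, $n=3$ & $\Omega(\sqrt{\Kmax T}+\Kmax B)$ & \textbf{\Cref{cor:block}}\\
\bottomrule
\end{tabular}
\caption{Regret with $n$ targets and $T$ rounds. The type set $K$ has at most
$\Kmax$ members, of which $k$ appear. Results in bold are proved here.}
\label{tab:landscape}
\end{table}

\subsection{Related work}

The closest work is~\cite{ahmad}. We take from it both feedback models and the
device of writing off the blocks in which a new type appears. For a known type
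set, Daskalakis and Syrgkanis~\cite{ds} improved the bound of~\cite{balcan} to
$O(\sqrt{|K|T})$. They use Follow the Perturbed Leader~\cite{kv}, adding
fictitious attacks of every type to the history. Our full-information algorithm
is a modification of theirs. The new point is that a type need not be perturbed
until it has been seen. To obtain the bound in terms of streaks, we add
coordinate-wise scales, as in~\cite{duchi}, and an optimistic guess of the next
round, as in~\cite{rs}.

With $k$ types the payoff matrix has rank at most $k$. For a finite set of
experts whose losses have rank $r$, Hazan et al.~\cite{hazan} prove bounds
$O(r\sqrt T)$ and $\Omega(\sqrt{rT})$, and Koren and Livni~\cite{koren} reach
$\sqrt{rT}$ up to a logarithmic factor. These results point to the order of
\Cref{thm:main}, which handles a continuum of experts through an offline oracle
and loses no logarithm. Gofer et al.~\cite{gofer} study experts that split over
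time, under both full and bandit feedback, much as a new type splits the
defender's strategies into finer classes.

Personnat et al.~\cite{personnat} prove a lower bound
$\Omega(\sqrt{\min\{L,|K|\}T})$ for Stackelberg games with known types and $L$
leader actions, so their game must grow with the number of types. Ours is the
fixed game of~\cite{balcan,ahmad}. We combine it with the phase argument that
Ben-David, P\'al and Shalev-Shwartz~\cite{bendavid} use for the Littlestone
dimension. Nested intervals also appear in the delay lower bound
of~\cite{ahmad}. Bollini et al.~\cite{bollini} study a different problem, in
which types are drawn i.i.d.\ and their payoffs are never revealed.

Under partial information, Bernasconi et al.~\cite{bernasconi} reduce the
known-type problem to a linear bandit over payoff vectors, and we do the same.
With $k$ known types, the bound $O(\sqrt{dT\log|X|})$ of Bubeck, Cesa-Bianchi and
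Kakade~\cite{bck} for an action set $X\subset\RR^d$, together with
\Cref{lem:size} below, gives $\tilde O(\sqrt{\min\{n,k\}\,kT})$. Restarting at
each new type would multiply this by $\sqrt k$, and \Cref{thm:block} avoids that
loss. Our learner borrows exploration by optimal design from~\cite{bck}, nested
entropies from Martin et al.~\cite{martin}, centered estimates from
semiparametric bandits~\cite{kws}, and binary grouping of arrivals from Bentley
and Saxe~\cite{bentley}. What we add is a hierarchy that is rebuilt as types
arrive, and an estimator for each level whose variance depends only on the
number of recent types at that level.

\section{Preliminaries}
\label{sec:model}

The model is that of~\cite{balcan,ahmad}.

\paragraph{Game primitives.}
The targets are $[n]=\{1,\dots,n\}$. The defender chooses a \emph{coverage
vector} $\pvec$ from a known polytope $\cP\subseteq[0,1]^n$, where $p_i$ is the
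chance that target $i$ is protected. An attack on $i$ pays the defender
$U_d(i,\pvec)=u_d^c(i)p_i+u_d^u(i)(1-p_i)$, with known
$u_d^c(i),u_d^u(i)\in[-1,1]$.

\paragraph{Attacker types and best response.}
A type $\alpha$ consists of payoffs $u_\alpha^c,u_\alpha^u\in[-1,1]^n$ and an
order for breaking ties. It attacks the target $b_\alpha(\pvec)$ that maximizes
$U_\alpha(i,\pvec)=u_\alpha^c(i)p_i+u_\alpha^u(i)(1-p_i)$, and the defender earns
\[
f_\alpha(\pvec)=U_d\bigl(b_\alpha(\pvec),\pvec\bigr)\in[-1,1].
\]
As in~\cite{ahmad}, once a type has been revealed the defender can evaluate
$f_\alpha$ everywhere.

\paragraph{Repeated game and regret.}
In round $t$ the defender plays $\pvec_t$ and meets an attacker of type $a_t$.
The \emph{realized regret} is
\[
\sup_{\pvec\in\cP}\sum_{t=1}^Tf_{a_t}(\pvec)-\sum_{t=1}^Tf_{a_t}(\pvec_t),
\]
and $\Regret(T)$ is its expectation. Unless we say otherwise, the adversary is
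\emph{oblivious}: it fixes $a_1,\dots,a_T$ beforehand. An \emph{adaptive}
adversary may choose $a_t$ after seeing rounds $1,\dots,t-1$, but not the
defender's random draw in round $t$. We write $K'=\{a_1,\dots,a_T\}$ and
$k=|K'|$. The \emph{catalog} is the set of types revealed so far.

\paragraph{Two standard tools.}
We write $A^+$ for the pseudoinverse of a matrix $A$.

\begin{proposition}[Kiefer and Wolfowitz~\cite{kw}]
\label{prop:kw}
Let $W$ be a finite nonempty set of vectors whose span $V$ has dimension $d$.
There is a distribution on $W$ whose second-moment matrix $A=\EE[vv^\top]$ has
range $V$ and satisfies $v^\top A^+v\le d$ for all $v\in W$.
\end{proposition}

\begin{lemma}[counting sign vectors]
\label{lem:signs}
Any $m$ affine functions on $\RR^n$ realize at most $(2m+1)^n$ sign vectors in
$\{-,0,+\}^m$.
\end{lemma}

\begin{proof}
We use induction on $m$; the cases $m=0$ and $n=0$ are trivial. The first $m-1$
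functions divide $\RR^n$ into at most $(2m-1)^n$ convex classes. A constant last
function splits none of them. A nonconstant one splits a class, into at most
three parts, only if the class meets its zero hyperplane, and at most
$(2m-1)^{n-1}$ classes do. Finally, $(2m-1)^n+2(2m-1)^{n-1}\le(2m+1)^n$.
\end{proof}

\section{Unknown Type Set and Full Information: The Upper Bound}
\label{sec:full}

\begin{problem}[full information~\cite{ahmad}]
\label{prob:full}
The attackers come from a set $K$ with $|K|\le\Kmax$. The defender starts with no
knowledge of $K$ or $\Kmax$, and the type $a_t$ is revealed to it when round $t$
ends.
\end{problem}

\paragraph{The \textsc{Perturb-Catalog} algorithm.}
For nonnegative weights $w$ on finitely many types, let
\[
\val(w)=\sup_{\pvec\in\cP}\sum_\alpha w(\alpha)f_\alpha(\pvec).
\]
This is the offline problem of committing against a known mixture of attackers.
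Let $\Opt_t(w)$ be a coverage vector that attains $\val(w)$ to within
$\epsilon_t=2^{-t}/3$, chosen by a fixed measurable rule that ignores types of
weight zero.\footnote{For example, fix for each finite set $C$ of types a
countable list of coverage vectors whose payoff vectors
$(f_\alpha(\pvec))_{\alpha\in C}$ are dense among all such vectors. Return the
first good enough entry of the list for the support of $w$.}

A \emph{streak} is a maximal run of consecutive rounds with the same type. Let
$N_t(\alpha)$ and $S_t(\alpha)$ be the numbers of attacks and of streaks of
$\alpha$ in $a_1,\dots,a_t$, and put $S_\alpha=S_T(\alpha)$. \Cref{alg:pc}
optimizes against the past attacks, one more attack by the latest attacker, and a
random amount of fictitious attacks by each type in the catalog. It never
restarts.

\begin{algorithm}[ht]
\caption{\textsc{Perturb-Catalog} (full information).}
\label{alg:pc}
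\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
  \For{each $\alpha\in\{a_1,\dots,a_{t-1}\}$}
     \Comment{all other types have weight $0$}
    \State draw a fresh $\xi(\alpha)$ uniformly from $[0,1]$
    \State $w_t(\alpha)\gets N_{t-1}(\alpha)+\mathbb{I}\{\alpha=a_{t-1}\}
           +3\sqrt{S_{t-1}(\alpha)}\,\xi(\alpha)$
  \EndFor
  \State \textbf{Play} $\pvec_t\gets\Opt_t(w_t)$ and \textbf{observe} $a_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[unknown types cost at most $8\sqrt{kT}$]
\label{thm:main}
In \Cref{prob:full}, for every game, every $T\ge1$ and every sequence of
attackers, \Cref{alg:pc} satisfies
\[
\Regret(T)\;\le\;8\sum_{\alpha\in K'}\sqrt{S_\alpha}\;\le\;8\sqrt{kT}
\;\le\;8\sqrt{\Kmax T}.
\]
Against an adaptive adversary,
$\Regret(T)\le8\,\EE\sum_\alpha\sqrt{S_\alpha}$, and with probability at least
$1-\delta$ the realized regret is at most
$8\sum_\alpha\sqrt{S_\alpha}+\sqrt{2T\ln(1/\delta)}$.
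\end{theorem}

\begin{proof}
\emph{Idea.} Following~\cite{kv}, we compare the defender with a clairvoyant one
that sees $a_t$ before playing. The clairvoyant defender pays only for the total
size of the perturbation, whenever its parts are introduced. The two defenders
behave differently only when a streak begins.

Fix the sequence and regard all weights as vectors indexed by $K'$. For $\xi$
uniform on $[0,1]^{K'}$, put
\[
z_t(\alpha)=3\sqrt{S_t(\alpha)}\,\xi(\alpha),\qquad
w'_t=N_t+z_t,\qquad \pvec'_t=\Opt_t(w'_t),
\]
so that $w'_0=z_0=0$.

\emph{The clairvoyant defender.} The difference $w'_t-w'_{t-1}$ consists of
$z_t-z_{t-1}$ and one unit of weight on $a_t$. Since $|f_\alpha|\le1$,
\[
\val(w'_t)\le\sum_\alpha w'_t(\alpha)f_\alpha(\pvec'_t)+\epsilon_t
\le\val(w'_{t-1})+f_{a_t}(\pvec'_t)+\|z_t-z_{t-1}\|_1+\epsilon_t.
\]
Each coordinate of $z_t$ is nondecreasing in $t$, so the norms add up to
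$\|z_T\|_1$. The benchmark is $\val(N_T)\le\val(w'_T)+\|z_T\|_1$. Summing over
$t$ and taking expectations,
\begin{equation}
\val(N_T)-\sum_{t=1}^T\EE f_{a_t}(\pvec'_t)
\le2\,\EE\|z_T\|_1+\tfrac13=3\sum_\alpha\sqrt{S_\alpha}+\tfrac13 .
\label{eq:btl}
\end{equation}

\emph{The real defender.} Both defenders apply the same map $\Opt_t$, so
$\EE f_{a_t}(\pvec'_t)-\EE f_{a_t}(\pvec_t)\le2\tau_t$, where $\tau_t$ is the
total variation distance between the laws of $w_t$ and $w'_t$. These laws have
independent coordinates, so $\tau_t$ is at most the sum of the coordinate-wise
distances. If $a_t=a_{t-1}$, the laws coincide. Otherwise they differ in at most
two coordinates.

The first is $a_t$, whose $s$-th streak, say, begins in round $t$. After a common
shift, its two laws are uniform on $[0,3\sqrt{s-1}]$ and on $[1,1+3\sqrt s]$. For
$s\ge2$ both densities are at least $1/(3\sqrt s)$ on $[1,3\sqrt{s-1}]$, so the
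distance is at most
\[
1-\frac{3\sqrt{s-1}-1}{3\sqrt s}\;\le\;\sqrt s-\sqrt{s-1}+\frac1{3\sqrt s}.
\]
For $s=1$, when the type is new, the right side exceeds $1$ and so is again a
valid bound.

The second, present if $t>1$, is $a_{t-1}$, whose $s'$-th streak, say, has just
ended. Its two laws are uniform on intervals of length $3\sqrt{s'}$ that are
shifted by $1$, so their distance is $1/(3\sqrt{s'})$.

\emph{Adding up.} Every streak begins once and ends at most once. Hence
\[
\sum_{t=1}^T\tau_t\le\sum_\alpha\sum_{s=1}^{S_\alpha}
\Bigl(\sqrt s-\sqrt{s-1}+\frac2{3\sqrt s}\Bigr)\le\frac73\sum_\alpha\sqrt{S_\alpha}.
\]
Together with \Cref{eq:btl} and $\sum_\alpha\sqrt{S_\alpha}\ge1$, this gives
\begin{equation}
\val(N_T)-\sum_{t=1}^T\EE f_{a_t}(\pvec_t)
\le\Bigl(3+\frac{14}3\Bigr)\sum_\alpha\sqrt{S_\alpha}+\frac13
\le8\sum_\alpha\sqrt{S_\alpha}.
\label{eq:pathwise}
\end{equation}
Since $\sum_\alpha S_\alpha\le T$, the Cauchy--Schwarz inequality bounds the last
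sum by $\sqrt{kT}$.

\emph{Adaptive adversaries.} The term $\EE f_{a_t}(\pvec_t)$ in
\Cref{eq:pathwise} is a function $\bar f_t$ of $a_1,\dots,a_t$ alone, and
\Cref{eq:pathwise} holds for every sequence. Because the perturbation is drawn
afresh, $\bar f_t$ is also the conditional mean of $f_{a_t}(\pvec_t)$ given $a_t$
and the earlier rounds, however $a_t$ was chosen from them. The realized regret
is therefore at most
$8\sum_\alpha\sqrt{S_\alpha}+\sum_t(\bar f_t-f_{a_t}(\pvec_t))$. The last sum is
a martingale whose increments lie, conditionally, in intervals of length $2$. It
has mean zero, and by the Azuma--Hoeffding inequality it exceeds
$\sqrt{2T\ln(1/\delta)}$ with probability at most $\delta$.
\end{proof}

\section{Unknown Type Set and Full Information: A Matching Lower Bound}
\label{sec:lower}

With few targets one might hope for a dependence on $\Kmax$ milder than a square
root. This section rules that out.

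\subsection{The three-target game}

We use the game $G_3$ and the threshold types of~\cite{balcan,ahmad}. Here
$\cP=\{\pvec\in[0,1]^3:p_1+p_2+p_3\le1\}$, and the defender earns $0$ if target~2
is attacked and $-1$ otherwise. To an interval $I=(r_1,r_2]\subseteq(0,1]$
corresponds the type $\alpha_I$ with $u^c=(r_1-1,0,-r_2)$ and
$u^u=(r_1,0,1-r_2)$, which breaks ties toward the lowest index. Its utilities for
the three targets are $r_1-p_1$, $0$ and $1-r_2-p_3$. It thus attacks target~2
exactly when $p_1>r_1$ and $p_3\ge1-r_2$. Since $p_1\le1-p_3$,
\begin{equation}
f_{\alpha_I}(\pvec)=-1\ \text{ if }p_1\notin I,
\qquad
f_{\alpha_I}\bigl((x,0,1-x)\bigr)=0\ \text{ if }x\in I.
\label{eq:interval}
\end{equation}
Lower bounds for $G_3$ extend to every $n>3$: add targets that cannot be covered
and pay every attacker $-1$, so that they are never attacked.

\subsection{Nested phases}

Given positive integers $L_1,\dots,L_m$ with sum at most $T$, draw a sequence of
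attackers as follows. Let $I_0=(0,1]$. Phase $i$ lasts $L_i$ rounds. Split
$I_{i-1}$ into two halves, and in each round of the phase choose one of the two
corresponding types by an independent fair coin. Let $I_i$ be the half chosen
more often, or the left half in case of a tie. After phase $m$, fill the
remaining rounds with $\alpha_{I_1}$. The sequence has at most $2m$ types and
does not depend on the defender's play.

\begin{lemma}[the costs of the phases add]
\label{lem:phases}
On average over this draw, every algorithm has regret at least
$\sum_{i=1}^m\sqrt{L_i/12}$.
\end{lemma}

\begin{proof}
\emph{Algorithm.} In a round of phase $i$, the first coordinate of $\pvec_t$ lies
in at most one half of $I_{i-1}$, and the coin of that round is independent of
$\pvec_t$ and $I_{i-1}$. By \Cref{eq:interval} the expected payoff is at most
$-1/2$. After the last phase it is at most $0$.

\emph{Benchmark.} Take $x\in I_m$, so that $x\in I_i$ for all $i$. By
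\Cref{eq:interval}, the vector $(x,0,1-x)$ loses only against the less frequent
type of each phase. In phase $i$ it earns $-(L_i-|Z_i|)/2$, where $Z_i$ is the
difference between the two counts. After the last phase it earns $0$.

\emph{Combining.} The average regret is at least $\frac12\sum_i\EE|Z_i|$. As a
sum of $L_i$ independent signs, $Z_i$ has $\EE Z_i^2=L_i$ and
$\EE Z_i^4\le3L_i^2$. H\"older's inequality gives
$\EE|Z_i|\ge(\EE Z_i^2)^{3/2}/(\EE Z_i^4)^{1/2}\ge\sqrt{L_i/3}$.
\end{proof}

\begin{theorem}[three targets already cost $\sqrt{\Kmax T}$]
\label{thm:lower}
Let $2\le\Kmax\le T$. For every algorithm for \Cref{prob:full} in $G_3$, even one
that is given $\Kmax$ and $T$, some fixed sequence with at most $\Kmax$ types
has $\Regret(T)\ge\sqrt{\Kmax T}/8$. Consequently, for every $n\ge3$, the minimax
regret over games with $n$ targets is $\Theta(\sqrt{\Kmax T})$, with absolute
constants.
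\end{theorem}

\begin{proof}
Take $m=\lfloor\Kmax/2\rfloor\ge\Kmax/3$ and $L_i=\lfloor T/m\rfloor$. Since
$T/m\ge2$, we have $L_i\ge2T/(3m)$. By \Cref{lem:phases} the average regret is at
least $\sqrt{mT/18}\ge\sqrt{\Kmax T/54}\ge\sqrt{\Kmax T}/8$, and some sequence
does at least as badly as the average. \Cref{thm:main} gives the upper bound.
\end{proof}

\begin{remark}[the price of not knowing the types]
In $G_3$ the defender's payoff against a type is determined by three comparisons
between affine functions of $\pvec$. If $K$ is known, \Cref{lem:signs} leaves at
most $(6|K|+1)^3$ inequivalent coverage vectors, and exponential
weights~\cite{cbl} over them has regret $O(\sqrt{T\log|K|})$. In this game,
hiding the types therefore multiplies the minimax regret by
$\Omega(\sqrt{\Kmax/\log\Kmax})$. So although the bound of~\cite{ahmad} can be
improved by more than $\sqrt{\Kmax}$, a gap of nearly that size between known and
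unknown types does exist.
\end{remark}

The two bounds also match when some types are much rarer than others.

\begin{corollary}[optimality for every profile of attack counts]
\label{cor:budget}
Let $\Kmax\ge2$, and let $T_2\ge\dots\ge T_{\Kmax}\ge1$ be integers with sum at
most $T$. Consider the sequences whose types can be given distinct indices in
$[\Kmax]$ so that the type with index $j\ge2$ attacks at most $T_j$ times. On all
of them \Cref{alg:pc} has regret at most $20\sum_{j\ge2}\sqrt{T_j}$. In $G_3$,
every algorithm has regret at least $\frac17\sum_{j\ge2}\sqrt{T_j}$ on one of
them.
\end{corollary}

\begin{proof}
Streaks of the first type are separated by attacks of other types, so there are
at most $1+\sum_{j\ge2}T_j\le2\sum_{j\ge2}T_j$ of them. \Cref{thm:main} then
gives regret at most $8(1+\sqrt2)\sum_{j\ge2}\sqrt{T_j}$.

For the lower bound, apply \Cref{lem:phases} with $m=\lfloor\Kmax/2\rfloor$ and
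$L_i=T_{2i}$. Give the types of phase $i$ the indices $2i-1$ and $2i$, with index
$1$ for $\alpha_{I_1}$. All limits are then respected. By monotonicity
$\sum_i\sqrt{T_{2i}}\ge\frac12\sum_{j\ge2}\sqrt{T_j}$, and $2\sqrt{12}<7$.
\end{proof}

\section{Block Revelation of Attacker Types: Near-Optimal Regret}
\label{sec:block}

\Cref{alg:pc} counts the attacks of each type. We now turn to a defender that
cannot do so.

\begin{problem}[block revelation~\cite{ahmad}]
\label{prob:block}
The attackers come from an unknown set $K$ as in \Cref{prob:full}, and $T$ is
known. After round $t$ the defender sees only the target $b_{a_t}(\pvec_t)$. The
rounds are grouped into blocks of length $B$, the last possibly shorter. After
each block, a report reveals the set of types that have attacked so far.
\end{problem}

\begin{theorem}[periodic reports give a $\sqrt T$ rate]
\label{thm:block}
In \Cref{prob:block}, for every game and every oblivious sequence with $k$ types,
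\Cref{alg:block} below satisfies
\[
\Regret(T)\;\le\;96\log_2(2k)\sqrt{\min\{n,k\}\,k\,T\ln(2T+1)}\;+\;2kB.
\]
\end{theorem}

\subsection{A linear bandit with a growing dimension}

Round the payoffs down by putting
$\tilde f_\alpha(\pvec)=\lfloor Tf_\alpha(\pvec)\rfloor/T$. For a catalog
$\alpha_1,\dots,\alpha_c$, listed in the order in which the types were reported,
let
\begin{equation}
X_c=\bigl\{\bigl(\tilde f_{\alpha_1}(\pvec),\dots,\tilde f_{\alpha_c}(\pvec)\bigr):
\pvec\in\cP\bigr\}\subset[-1,1]^c .
\label{eq:X}
\end{equation}

\begin{lemma}[few payoff vectors]
\label{lem:size}
For $c\le T$, we have $\ln|X_c|\le3\min\{n,c\}\ln(2T+1)$.
\end{lemma}

\begin{proof}
Each coordinate takes at most $2T+1$ values, which settles the case $c\le n$. Let
$n<c\le T$. The vector of $\pvec$ is determined by the signs of the affine
functions $U_\alpha(i,\pvec)-U_\alpha(i',\pvec)$, for $\alpha$ in the catalog and
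$i<i'$, and $U_d(i,\pvec)-s/T$, for $i\in[n]$ and integers $|s|\le T$. Their
number is $m=c\binom n2+n(2T+1)$, and
$2m+1\le T^3+4T^2+2T+1\le(2T+1)^3$. Now apply \Cref{lem:signs}.
\end{proof}

As long as the attackers belong to the catalog, the defender faces an instance of
the following problem. We write $x(\ell)$ for the $\ell$-th coordinate of $x$.

\begin{problem}[growing linear bandit]
\label{prob:grow}
The learner is given an integer $J\ge1$, a number $h>0$ and $T$. The following
are fixed in advance and hidden:
\begin{enumerate}[leftmargin=1.6em,itemsep=0pt]
\item a number of rounds $L\le T$, dimensions $1\le c_1\le\dots\le c_L<2^J$, and
indices $\ell_t\in[c_t]$;
\item finite nonempty sets $X_c\subset[-1,1]^c$ with $\ln|X_c|\le h$, for
$0\le c\le c_L$, such that deleting the last coordinate maps $X_{c+1}$ onto
$X_c$. Here $X_0$ consists of the empty vector.
\end{enumerate}
In round $t$ the learner is shown $X_{c_t}$ and picks $x_t\in X_{c_t}$. It earns
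and observes the number $x_t(\ell_t)$, but is not told $\ell_t$.
\end{problem}

A natural approach is exponential weights in which each vector divides its weight
among its extensions, as for branching experts~\cite{gofer}. But the best vector
may then lose half of its weight at each of $k$ arrivals, even if $|X_k|$ is only
polynomial in $k$. Since the payoff estimates have variance of order $k$, the
usual analysis gives nothing better than $k\sqrt T$.

We use the fact that vectors which have separated only recently differ in few
coordinates, and so are cheap to compare. Our learner has $J$ levels. Level $j$
compares vectors that differ only in the newest coordinates, fewer than $2^{j+1}$
of them. Its estimates have variance of order $2^j$, and it is disturbed only
once in every $2^j$ arrivals. The two factors cancel, so all levels cost the
same.

\subsection{The nested learner}

Set
\[
\eta=\tfrac14\sqrt{2^Jh/T},\qquad\gamma=4\eta,\qquad
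\eta_j=2^{-j}\eta\quad(0\le j<J).
\]
If $J\gamma>1/2$, the learner plays arbitrarily. In the rest of its description,
and in \Cref{lem:potential,lem:estimates}, we assume $J\gamma\le1/2$. All objects
below refer to the current dimension $c$.

\paragraph{Levels and potential.}
For $x\in X_c$ and $0\le j\le J$, let $x^{[j]}$ consist of the first
$2^j\lfloor c/2^j\rfloor$ coordinates of $x$. Thus $x^{[0]}=x$, each $x^{[j+1]}$
is a prefix of $x^{[j]}$, and $x^{[J]}$ is empty. For a distribution $q$ on
$X_c$, let $q^{[j]}$ be the law of $Y^{[j]}$ when $Y\sim q$. For a score
$R:X_c\to\RR$, define
\begin{equation}
\Phi_c(R)=\max_q\Bigl\{\EE_qR+\sum_{j=0}^{J-1}\frac{H(q^{[j]})}{\eta_j}\Bigr\},
\label{eq:potential}
\end{equation}
where $H$ is the Shannon entropy in nats. Entropies are nonnegative, so
$\Phi_c(R)\ge\max_xR(x)$. When the dimension grows, we \emph{extend} a score by
letting it ignore the new coordinates.

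\begin{lemma}[how the potential moves]
\label{lem:potential}
The maximizer $q$ in \Cref{eq:potential} is unique and has full support.
Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=0pt]
\item If $R'$ extends $R$ to $X_{c+1}$, then
$\Phi_{c+1}(R')\le\Phi_c(R)+\sum_{j<J:\ 2^j\mid c+1}h/\eta_j$.
\item Suppose that for each $j<J$ the function $g_j(y)$ on $X_c$ depends only on
$y^{[j]}$, and that $\EE_qg_j=0$ and $\eta_j|g_j|\le1$. Then
$\Phi_c(R+\sum_jg_j)\le\Phi_c(R)+\sum_j\eta_j\EE_qg_j^2$.
\end{enumerate}
\end{lemma}

The proof is in \Cref{app:potential}.

\paragraph{Sampling.}
For $j<J$, call $(x,x')\in X_c^2$ a \emph{$j$-pair} if
$x^{[j+1]}=(x')^{[j+1]}$. Let $W_j$ be the set of differences $x-x'$ of
$j$-pairs, and let $V_j$ be its span. The members of a $j$-pair can differ only
in the last $c\bmod2^{j+1}$ coordinates, so
\[
d_j=\dim V_j<2^{j+1}.
\]
Apply \Cref{prop:kw} to $W_j$, and call the resulting matrix $A_j$. Represent
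each difference by one $j$-pair, and swap the members of the pair with
probability $1/2$. This gives a symmetric distribution $\pi_j$ on $j$-pairs with
$\EE_{\pi_j}[(x-x')(x-x')^\top]=A_j$.

Given $q$, the learner draws an action $x$ and \emph{companions}
$x'_0,\dots,x'_{J-1}$ in one of $J+1$ ways.
\begin{itemize}[leftmargin=1.1em,itemsep=0pt]
\item With probability $1-J\gamma$, it draws $x\sim q$. Then, for each $j$, it
draws $x'_j$ from $q$ conditioned on the prefix $x^{[j+1]}$.
\item For each $j<J$, with probability $\gamma$, it draws $(x,x'_j)\sim\pi_j$ and
sets all other companions equal to $x$.
\end{itemize}
Only $x$ is played. In every case $(x,x'_j)$ is a $j$-pair whose law is unchanged
when its members are swapped.

\paragraph{Estimates.}
Let $M_j=\EE[(x-x'_j)(x-x'_j)^\top]$ under this sampling rule. For $y\in X_c$ put
\[
\mu_j(y)=\EE_{Y\sim q}\bigl[Y\mid Y^{[j]}=y^{[j]}\bigr],\qquad
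D_j(y)=\mu_j(y)-\mu_{j+1}(y).
\]
The learner can compute all of these. After observing $x(\ell)$, it forms
\begin{equation}
g_j(y)=2\,x(\ell)\;D_j(y)^\top M_j^+\,(x-x'_j).
\label{eq:estimate}
\end{equation}

\begin{lemma}[each level pays only for its own dimension]
\label{lem:estimates}
Fix $q$ with full support and $\ell\in[c]$. The functions $g_j$ of
\Cref{eq:estimate} always satisfy the hypotheses of \Cref{lem:potential}(b). With
$\EE$ denoting expectation over the action and its companions,
\[
\EE\sum_{j<J}g_j(y)=y(\ell)-\EE_{Y\sim q}Y(\ell)\quad\text{for all }y\in X_c,
\qquad\text{and}\qquad
\EE\bigl[\EE_qg_j^2\bigr]\le2^{j+3}.
\]
\end{lemma}

The proof is in \Cref{app:estimates}. \Cref{alg:nested} assembles the pieces.

\begin{algorithm}[ht]
\caption{\textsc{Nested}$(J,h,T)$, for \Cref{prob:grow}.}
\label{alg:nested}
\begin{algorithmic}[1]
\State $R\gets0$ on $X_0$
\For{each round $t$}
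  \State extend $R$ to $X_{c_t}$, and let $q_t$ be the maximizer in
     \Cref{eq:potential}
  \State draw $x_t$ and its companions by the sampling rule with $q=q_t$
  \State \textbf{Play} $x_t$ and \textbf{observe} $x_t(\ell_t)$
  \State $R\gets R+\sum_{j<J}g_j$, with $g_j$ from \Cref{eq:estimate}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[growth costs only a logarithm]
\label{prop:nested}
In \Cref{prob:grow}, \Cref{alg:nested} satisfies, for every $x^*\in X_{c_L}$,
\[
\sum_{t=1}^Lx^*(\ell_t)-\EE\sum_{t=1}^Lx_t(\ell_t)\;\le\;8J\sqrt{2^JhT}.
\]
\end{proposition}

\begin{proof}
The right side equals $8J\gamma T$, so the claim is trivial if $J\gamma>1/2$.
Otherwise we follow the potential from its initial value $\Phi_0(0)=0$, adding
coordinates one at a time.

\emph{New coordinates.} Fewer than $2^{J-j}$ positive integers below $2^J$ are
multiples of $2^j$. By \Cref{lem:potential}(a), all extensions together raise the
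potential by at most $\sum_{j<J}2^{J-j}h/\eta_j=J2^Jh/\eta$.

\emph{Updates.} By \Cref{lem:potential}(b) and \Cref{lem:estimates}, the update
of one round raises it by at most $\sum_{j<J}\eta_j2^{j+3}=8J\eta$ in conditional
expectation.

\emph{Adding up.} The final potential is at least the final score $R(x^*)$. Apply
\Cref{lem:estimates} in each round, conditionally on the past, with $y$ equal to
the first $c_t$ coordinates of $x^*$. This gives
\[
\sum_{t=1}^L\Bigl(x^*(\ell_t)-\EE\bigl[\EE_{Y\sim q_t}Y(\ell_t)\bigr]\Bigr)
=\EE R(x^*)\le\frac{J2^Jh}\eta+8J\eta T.
\]
The action $x_t$ is drawn from $q_t$ except with probability $J\gamma$, which
costs at most $2J\gamma=8J\eta$ more per round. The regret is thus at most
$J2^Jh/\eta+16J\eta T=8J\sqrt{2^JhT}$.
\end{proof}

\subsection{The algorithm and its regret}

An attacker outside the catalog may corrupt the estimates. The next report
exposes this, and \Cref{alg:block} then erases what was learned in that one
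block. It restarts only when the size of the catalog reaches or passes a new
power of two. Let $h_J=3\min\{n,2^J\}\ln(2T+1)$.

\begin{algorithm}[ht]
\caption{\textsc{Block-Nested-Catalog} (block revelation).}
\label{alg:block}
\begin{algorithmic}[1]
\State play any $\pvec\in\cP$ in the first block, and let the catalog be the
   first report
\For{each later block}
  \State $c\gets$ size of the catalog;\quad $J\gets\lfloor\log_2c\rfloor+1$
  \State if this value of $J$ is new, start a fresh learner
     \textsc{Nested}$(J,h_J,T)$
  \State save the learner's score $R$
  \For{each round $t$ of the block}
    \State show the learner $X_c$ of \Cref{eq:X}, and receive $x_t\in X_c$
    \State \textbf{Play} a $\pvec_t\in\cP$ whose rounded payoff vector is $x_t$
    \State \textbf{Observe} the attacked target $i_t$, and give the learner
       $\lfloor TU_d(i_t,\pvec_t)\rfloor/T$
  \EndFor
  \If{the report names new types}
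    \State restore the saved score, and append the new types to the catalog
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Types that are reported together are ordered by any fixed rule.

\begin{proof}[Proof of \Cref{thm:block}]
Fix the sequence of attackers and a benchmark $\pvec\in\cP$.

\emph{Discovery blocks.} As in~\cite{ahmad}, call a block a discovery block if
its report names a new type. There are at most $k$ of them, including the first
block, so they contribute at most $2kB$ to the regret. Call all other rounds
\emph{kept}.

\emph{Kept rounds.} In a kept round the attacker has some position $\ell_t$ in
the catalog, and the learner receives $\tilde f_{a_t}(\pvec_t)=x_t(\ell_t)$. The
kept rounds, their catalogs and the positions $\ell_t$ are all determined by the
sequence of attackers. The learner uses fresh randomness in each round, and its
updates in discovery blocks are erased. On the kept rounds with a given value of
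$J$ it therefore runs exactly as in \Cref{prob:grow}, where $h=h_J$ is valid by
\Cref{lem:size}. Take $x^*$ to be the rounded payoff vector of $\pvec$. By
\Cref{prop:nested}, the regret on these rounds, measured in rounded payoffs, is
at most $8J\sqrt{2^Jh_JT}$.

\emph{Adding up.} Every value of $J$ that occurs satisfies $2^J\le2k$. Hence
$J\le\log_2(2k)$, $h_J\le6\min\{n,k\}\ln(2T+1)$, and
$\sum_J2^{J/2}\le\sqrt{2k}/(1-2^{-1/2})<4.83\sqrt k$. As
$8\cdot\sqrt6\cdot4.83<95$, the sum of the bounds over $J$ is at most
\[
95\log_2(2k)\sqrt{\min\{n,k\}\,kT\ln(2T+1)}.
\]
Finally, $0\le f_\alpha-\tilde f_\alpha\le1/T$, so returning to the true payoffs
adds at most $1$. Raising $95$ to $96$ absorbs this.
\end{proof}

\subsection{How many reports the optimal rate needs}

\begin{corollary}[the minimax rate under block revelation]
\label{cor:block}
Fix $n\ge3$, and let $\Kmax\ge2$ and $\Kmax B\le T$. The minimax regret of
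\Cref{prob:block} over games with $n$ targets is
\[
\Omega\bigl(\sqrt{\Kmax T}+\Kmax B\bigr)
\quad\text{and}\quad
O\bigl(\log\Kmax\cdot\sqrt{\Kmax T\log T}+\Kmax B\bigr).
\]
\end{corollary}

\begin{proof}
The upper bound is \Cref{thm:block}. A defender with full information can
simulate block revelation, so \Cref{thm:lower} applies here too. Ahmad et
al.~\cite[Theorem~5]{ahmad} show that in $G_3$, when $T\ge\Kmax B$, every
algorithm for \Cref{prob:block} has regret at least $\Kmax(B-2)$ on some sequence
with $\Kmax$ types. Since $2\Kmax\le2\sqrt{\Kmax T}$, the larger of the two lower
bounds has the stated order.
\end{proof}

For fixed $n$, and up to logarithmic factors, the full-information rate is thus
attainable exactly when $B$ is at most of order $\sqrt{T/\Kmax}$. This amounts to
about $\sqrt{\Kmax T}$ reports.

\section{Conclusions and Future Work}

When attacks are attributed, the minimax regret against an unknown set of types
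is $\Theta(\sqrt{\Kmax T})$ for every $n\ge3$, whether the adversary is oblivious
or adaptive. For a fixed number of targets, replacing attribution by periodic
reports costs only logarithmic factors and the unavoidable delay term.

Our treatment of block revelation is less complete than that of full information.
The lower bound of \Cref{cor:block} uses three targets, and it does not address
the factor $\sqrt{\min\{n,k\}}$ or the logarithms in \Cref{thm:block}. The nested
learner enumerates $X_c$, whose size can be exponential in $\min\{n,c\}$, and it
would be useful to run it with the offline oracle alone. Its analysis also needs
an oblivious adversary, since an adaptive one could choose which blocks are
erased.

\appendix

\section{Proofs for \texorpdfstring{\Cref{sec:block}}{Section 5}}

\subsection{Proof of \texorpdfstring{\Cref{lem:potential}}{Lemma}}
\label{app:potential}

Write $F(q)$ for the objective in \Cref{eq:potential}.

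\emph{The maximizer.} Every term of $F$ is continuous and concave, and the term
$H(q)/\eta_0$ is strictly concave. So the maximizer $q$ exists and is unique.
Suppose $q(x)=0$, and mix $q$ with the point mass at $x$, giving the latter
weight $\varepsilon$. Then $H(q)$ rises by at least
$\varepsilon\ln(1/\varepsilon)-O(\varepsilon)$, while by concavity each other
term falls by at most $O(\varepsilon)$. For small $\varepsilon$ this increases
$F$, a contradiction.

\emph{Part (a).} Let $q'$ be any distribution on $X_{c+1}$, and let $\bar q$ be
its image on $X_c$. Then $\EE_{q'}R'=\EE_{\bar q}R$. If $2^j$ does not divide
$c+1$, the prefix of level $j$ has the same length in dimensions $c$ and $c+1$,
so the two entropies of level $j$ agree. If it does, the entropy of level $j$ is
at most $\ln|X_{c+1}|\le h$ for $q'$ and at least $0$ for $\bar q$. Maximizing
over $q'$ proves (a).

\emph{Part (b).} Since $q$ has full support, $F$ is differentiable at $q$, and
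its derivative along the simplex vanishes there. The map $q'\mapsto(q')^{[j]}$ is
linear, and an entropy falls below its linearization by exactly the relative
entropy. Hence, for every distribution $q'$ on $X_c$,
\[
F(q')=\Phi_c(R)-\sum_{j<J}\frac{\KL\bigl((q')^{[j]}\,\|\,q^{[j]}\bigr)}{\eta_j}.
\]
Since $g_j$ is a function of the prefix of level $j$, Gibbs' variational
inequality, applied to the laws of that prefix, gives
\[
\EE_{q'}g_j-\frac{\KL\bigl((q')^{[j]}\,\|\,q^{[j]}\bigr)}{\eta_j}
\le\frac1{\eta_j}\ln\EE_qe^{\eta_jg_j}\le\eta_j\EE_qg_j^2 .
\]
The last step uses $e^u\le1+u+u^2$ for $|u|\le1$, then $\EE_qg_j=0$, and then
$\ln(1+u)\le u$. Summing over $j$ shows that
$F(q')+\sum_j\EE_{q'}g_j\le\Phi_c(R)+\sum_j\eta_j\EE_qg_j^2$. Maximizing over
$q'$ proves (b).\hfill$\square$

\subsection{Proof of \texorpdfstring{\Cref{lem:estimates}}{Lemma}}
\label{app:estimates}

Write $v_j=x-x'_j\in W_j$, and let $Y\sim q$.

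\emph{Step 1: the vectors $D_j$.} Since $y^{[j+1]}$ is a prefix of $y^{[j]}$, the
vector $D_j(y)$ depends only on $y^{[j]}$. By the tower rule $\EE_qD_j=0$. The
function $g_j$ inherits both properties. Also, $\mu_j(y)$ and $\mu_{j+1}(y)$ are
both averages of points of $X_c$ with prefix $y^{[j+1]}$. Their difference
$D_j(y)$ therefore lies in the convex hull of $W_j$, and in particular in $V_j$.

\emph{Step 2: the matrices $M_j$.} Let
$\Sigma_j=\EE_q[(Y-\mu_{j+1}(Y))(Y-\mu_{j+1}(Y))^\top]$. In the first branch of
the sampling rule, $x$ and $x'_j$ are independent and identically distributed
given their common prefix, so $v_j$ has second moment $2\Sigma_j$. In the branch
that uses $\pi_j$ it has second moment $A_j$. In all other branches it is zero.
Therefore
\[
M_j=2(1-J\gamma)\Sigma_j+\gamma A_j\succeq\Sigma_j+\gamma A_j .
\]
As $v_j\in V_j$ and $A_j$ has range $V_j$, the matrix $M_j$ has range $V_j$ too.
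Moreover $D_j(Y)=\EE[Y-\mu_{j+1}(Y)\mid Y^{[j]}]$, so Jensen's inequality gives
\begin{equation}
\EE_q[D_jD_j^\top]\preceq\Sigma_j\preceq M_j .
\label{eq:dominate}
\end{equation}

\emph{Step 3: range.} On $V_j$ both $M_j$ and $A_j$ are invertible, and
$M_j\succeq\gamma A_j$. Thus $M_j^+\preceq A_j^+/\gamma$. By \Cref{prop:kw},
$v^\top M_j^+v\le d_j/\gamma$ for all $v\in W_j$, and by convexity for all $v$ in
the convex hull of $W_j$. The Cauchy--Schwarz inequality and $|x(\ell)|\le1$ now
give
\[
|g_j(y)|\le\frac{2d_j}\gamma\le\frac{2^{j+2}}{4\eta}=\frac1{\eta_j}.
\]
Together with Step~1, this verifies the hypotheses of \Cref{lem:potential}(b).

\emph{Step 4: mean.} Swapping $x$ and $x'_j$ preserves their joint law and
negates $v_j$. So $\EE[x(\ell)v_j]=-\EE[x'_j(\ell)v_j]$, and
\[
2\,\EE[x(\ell)v_j]=\EE[v_j(\ell)\,v_j]=M_je_\ell ,
\]
where $e_\ell$ is the $\ell$-th unit vector. The matrix $M_j^+M_j$ is the
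orthogonal projection onto $V_j$, which contains $D_j(y)$. Hence
$\EE g_j(y)=D_j(y)^\top e_\ell$. The sum over $j$ telescopes, since
$\sum_{j<J}D_j(y)=\mu_0(y)-\mu_J(y)=y-\EE_qY$, and this gives the stated mean.

\emph{Step 5: variance.} Using $|x(\ell)|\le1$ again,
\[
\EE g_j(y)^2\le4\,D_j(y)^\top M_j^+M_jM_j^+D_j(y)=4\,D_j(y)^\top M_j^+D_j(y).
\]
Averaging over $y\sim q$ and applying \Cref{eq:dominate},
\[
\EE\bigl[\EE_qg_j^2\bigr]\le4\tr\bigl(M_j^+\,\EE_q[D_jD_j^\top]\bigr)
\le4\tr(M_j^+M_j)=4d_j\le2^{j+3}.
\]
This completes the proof.\hfill$\square$

\end{document}
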